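# ON THE NUMBER OF TUNING PARAMETERS NEEDED BY A NONNEGATIVE KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Abstract

The flatness of a nonnegative kernel density estimate is often corrected by tuning parameters other than the window width, such as a shrink parameter or the parameters of a transformation. We determine how much such tuning can gain. Let the density on $R^d$ be the standard normal density times a function in a Hölder ball of order $\beta>2$, bounded away from zero. Let the kernel be selected, by any rule, from $e^m$ arbitrary nonnegative kernels $K(x,y)$ of bounded mass. For $1\le m\le n^{d/(2\beta+d)}$, the best achievable worst-case mean integrated squared error has the exact order
$$n^{-4/(d+4)}\,m^{-2(\beta-2)/(d+4)}.$$
The Gaussian kernel attains this order when the data are slightly displaced and then shrunk. We also find the exact orders for Lipschitz families with real parameters and for kernels tuned on an independent pilot sample.

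## 1. Introduction

On the line, a fixed nonnegative convolution kernel cannot give a mean integrated squared error (*MISE*) of smaller order than $n^{-4/5}$, however smooth the density is. See Rosenblatt [16], and Devroye and Penrod [4] for an $L^1$ bound valid at every density. Many modifications keep the kernel nonnegative and try to reduce its bias. Some use a few extra parameters, as do the variance correction of Jones [8], the transformations of Wand *et al.* [22] and the parametric start of Hjort and Glad [7]. At a general density they change only the constant. Others improve the rate, but need a nonparametric pilot estimate. Examples are Abramson [1], Samiuddin and El-Sayyad [18], Ruppert and Cline [17], Jones *et al.* [9] and Hall and Minnotte [6].

Takeuchi [19] asked whether the window width alone gives enough control over the flatness of the estimate. Let $X_1,\dots,X_n$ be a sample from a density $f$, let $\phi$ be the standard normal density on $R^d$, and put $\phi_h(x)=h^{-d}\phi(x/h)$. For $d=1$ he added a shrink parameter $s$ and studied
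$$\frac1n\sum_{i=1}^n\phi_h(x-X_i/s).\tag{1.1}$$
One parameter can do a great deal: if $f=\phi$ and $s=(1-h^2)^{-1/2}$, then (1.1) is exactly unbiased. This raises the question of what the best possible use of $m$ parameters can do. In particular, could a few well designed parameters replace the nonparametric pilot?

Once its parameters are fixed, each of the estimators above has the form
$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K\ge0.\tag{1.2}$$
We allow any list of at most $e^m$ such kernels of bounded mass, and any rule that selects one of them from the sample. The kernels need not be smooth or of convolution type. Put
$$m_n^*=n^{d/(2\beta+d)},\qquad \rho_n(m)=n^{-4/(d+4)}\min(m,m_n^*)^{-2(\beta-2)/(d+4)}.\tag{1.3}$$
Our main result, Theorem 5.1, is that over the class $\mathcal F$ of $\beta$-smooth densities in (A.1) below,
$$\inf_{\text{list, rule }\hat K}\ \sup_{f\in\mathcal F}E\|\hat f_{\hat K}-f\|_2^2\asymp\rho_n(m),\tag{1.4}$$
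uniformly in $n$ and $m$. Since $\rho_n(m_n^*)=n^{-2\beta/(2\beta+d)}$, the unrestricted minimax rate is reached if and only if $m$ is at least of order $m_n^*$. This is the number of coefficients in a rate optimal series estimator. For example, when $d=1$ and $\beta=4$ the order is $(nm)^{-4/5}$, and it reaches $n^{-8/9}$ only at $m\asymp n^{1/9}$.

The exponent has a simple explanation. With $m$ parameters one can describe $f$ down to the length scale $w=m^{-1/d}$. The remaining detail has curvature $w^{\beta-2}$, so a window of width $h$ flattens it by $h^2w^{\beta-2}$. Balancing this against the variance $1/(nh^d)$ gives (1.3). The difficulty lies in the lower bound. An arbitrary kernel has no window width and no bias expansion, and the densities assigned to it may form an arbitrary set.

Earlier lower bounds known to us treat a given type of kernel, as in [4] or, for the gamma kernel, Ouimet [15]. Oracle inequalities such as those of Lerasle *et al.* [13] compare a selected kernel with the best one in a list, but do not say how good a list can be. Our lower bound combines Korovkin's test function argument [12] with inequalities of Talagrand [20] and Gromov [5]. Counting parameters by continuous functionals follows DeVore *et al.* [2]. In the upper bound, the idea of moving the data is that of [18] and [6], and the displacement is built by Moser's method [14].

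Section 2 gives the assumptions and shows that one kernel can serve only a small set of densities. Section 3 deduces lower bounds which hold even when the kernel is chosen with knowledge of both $f$ and the sample. Section 4 constructs matching estimators from (1.1). Section 5 proves (1.4) and its versions for real parameters and for a pilot sample.

## 2. Assumptions and the densities served by one kernel

Fix $d\ge1$, $\beta>2$, $L>1$ and $\Lambda\ge1$. Positive constants $c,C,\dots$ depend only on these numbers, and unnumbered constants may change from line to line. Let $\ell$ be the largest integer less than $\beta$, and put
$$\|r\|_{(\beta)}=\max_{|\alpha|\le\ell}\|\partial^\alpha r\|_\infty+\max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha r(x)-\partial^\alpha r(y)|}{|x-y|^{\beta-\ell}}.$$
Let $Q=[0,1]^d$ and $\|u\|_Q=\int_Q|u|$, so that $\|u\|_Q\le\|u\|_2$. We work under the following assumptions.

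**(A.1)** $\mathcal F$ is the set of densities $f=\phi r$ with $\|r\|_{(\beta)}\le L$ and $r\ge1/L$. It carries the $L^2$ topology.

**(A.2)** A *kernel* is a Borel function $K:R^d\times R^d\to[0,\infty)$ with $\int_QK(x,y)\,dx\le\Lambda$ for every $y$.

Condition (A.2) holds whenever each $K(\cdot,y)$ is a density. We write $Kf(x)=\int K(x,y)f(y)\,dy$. All $f\in\mathcal F$ satisfy $f\ge c_0>0$ on $Q$, and their derivatives of order at most two are uniformly bounded.

We first construct perturbations. Let $B=[1/4,1/2]^d$. Take smooth functions $\chi,\chi_1$ with disjoint compact supports in the interior of $Q$, such that $0\le\chi\le1$, $\chi=1$ on $B$, $\chi_1\ge0$ and $\int\chi_1=1$. Let $g:R^d\to R^{d+2}$ have the components
$$\chi\pi-\chi_1\int\chi\pi,\qquad \pi(z)=1,\ z_1,\dots,z_d,\ |z|^2.$$
For $w=2^{-k}$, $k\ge1$, divide $Q$ into $M=w^{-d}$ cells $x_j+wQ$. The letter $M$ always denotes a number of this form. For $\theta=(\theta_1,\dots,\theta_M)\in\Theta=([-1,1]^{d+2})^M$ put
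$$u_\theta(x)=aw^\beta\sum_{j=1}^M\theta_j\cdot g\Big(\frac{x-x_j}{w}\Big).\tag{2.1}$$
Then $\int u_\theta=0$ and $\|u_\theta\|_{(\beta)}\le Ca$. If $\beta$ is not an integer, the same bound holds for sums with at most one term (2.1) for each $k$, because
$$\sum_k2^{-k(\beta-\ell)}\min(1,2^kt)\le Ct^{\beta-\ell}.$$
Fix $a>0$ so small that $|u_\theta|\le c_0/2$ and that $\phi$ plus any of these functions or sums belongs to $\mathcal F$. Given $f_0\in\mathcal F$, put $f_\theta=f_0+u_\theta$. This is a density, and $f_0/2\le f_\theta\le2f_0$.

Let $\tau:R^{(d+2)M}\to\Theta$ truncate each coordinate to $[-1,1]$. This map is 1-Lipschitz. Let $Z$ be standard normal in $R^{(d+2)M}$ and $\xi=\tau(Z)$. The coordinates of $\xi$ are independent and centred, with a common variance $\sigma^2\in(0,1)$.

The first lemma builds Korovkin test functions from any distribution of $\theta$ that is close to that of $\xi$.

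**LEMMA 2.1.** *There are constants $\gamma\in(0,1)$ and $M_0$ with the following property. Let $M\ge M_0$ and $f_0\in\mathcal F$. Let $\theta$ be a random element of $\Theta$, defined jointly with $\xi$, such that $E|\theta-\xi|^2\le\gamma M$. Then there is a set $G\subset Q$ of volume at least $4^{-d}/2$, and for each $x\in G$ a random variable $\omega_x$ with $|\omega_x|\le Cw^{-\beta}$, such that $q_x(y)=E[\omega_xf_\theta(y)]$ satisfies*
$$q_x(x)=0,\qquad q_x(y)\ge cf_0(y)\min\Big(1,\frac{|y-x|^2}{w^2}\Big)\quad(y\in R^d).\tag{2.2}$$

PROOF. Define the matrices $D_{ij}=E[(\theta_i-\xi_i)\xi_j^{T}]$. The coordinates of $\xi/\sigma$ are orthonormal, so Bessel's inequality gives $\sum_{i,j}\|D_{ij}\|^2\le\gamma M$ in the Hilbert–Schmidt norm. Hence at least half of the indices $j$ satisfy $\sum_i\|D_{ij}\|^2\le2\gamma$. Let $G$ be the union of the sets $x_j+wB$ over these $j$.

Fix $x=x_j+wz_0\in G$. Put $\bar f=Ef_\theta$ and $F(z)=\bar f(x_j+wz)$. On $Q$ we have $c_0/2\le F\le C$, and the first and second derivatives of $F$ are bounded by $Cw$. With $\eta=c_0/(8d)$ define
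$$\pi(z)=F(z_0)+\nabla F(z_0)\cdot(z-z_0)-\eta|z-z_0|^2.$$
If $M_0$ is large, then on $Q$ we have $\pi\ge0$ and $F-\pi\ge\frac\eta2|z-z_0|^2$. Let $v$ be the coefficient vector of $\pi$ in the basis $1,z_1,\dots,z_d,|z|^2$. Then $|v|\le C$ and
$$v\cdot g=\chi\pi-\chi_1\int\chi\pi\le\pi\quad\text{on }Q,\tag{2.3}$$
with equality at $z_0$.

If $\sqrt{2\gamma}\le\sigma^2/2$, the matrix $H=E[\theta_j\xi_j^T]=\sigma^2I+D_{jj}$ has an inverse of operator norm at most $2/\sigma^2$. The variable $\psi=\xi_j\cdot H^{-1}v$ then satisfies
$$|\psi|\le C,\qquad E\psi=0,\qquad E[\psi\theta_j]=v,\qquad |E[\psi\theta_i]|\le C\sqrt\gamma\quad(i\ne j).$$
Take $\omega_x=1-\psi/(aw^\beta)$. Then
$$q_x(y)=\bar f(y)-\sum_iE[\psi\theta_i]\cdot g\Big(\frac{y-x_i}{w}\Big).$$
On cell $j$ this equals $F-v\cdot g$, and (2.2) follows from (2.3). On the other cells it is at least $f_0/2-C\sqrt\gamma\ge f_0/4$, if $\gamma$ is small. Outside $Q$ it equals $f_0$. ∎

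For $M\le m_n^*$, formula (1.3) can be written as $\rho_n(M)=(M/n)^{4/(d+4)}(w^{2\beta})^{d/(d+4)}$. It follows that
$$\frac Mn\le\rho_n(M)\le w^{2\beta},\qquad n\rho_n(M)=M\Big(\frac{m_n^*}{M}\Big)^{(2\beta+d)/(d+4)}.\tag{2.4}$$
With a constant $c_1$ to be chosen, put $\varepsilon=c_1\rho_n(M)^{1/2}$ and
$$S_K=\{\theta\in\Theta:\ E_{f_\theta}\|\hat f_K-f_\theta\|_Q\le\varepsilon\}.$$
This is the set of densities that $K$ serves well. We show that even a large neighbourhood of it has exponentially small probability.

**PROPOSITION 2.2.** *If $c_1$ is small enough and $M_0$ is large enough, then for $M_0\le M\le m_n^*$, every $f_0\in\mathcal F$ and every kernel $K$,*
$$P\{\operatorname{dist}(\xi,S_K)^2<\gamma M/4\}\le e^{-\gamma M/8}.\tag{2.5}$$

PROOF. Suppose that (2.5) fails, and let $O$ be the open set $\{z:\operatorname{dist}(\tau(z),S_K)^2<\gamma M/4\}$. Talagrand's inequality [20] states that the squared quadratic Wasserstein distance from a law to the standard normal law is at most twice its relative entropy. Applied to the normal law conditioned on $O$, it gives a random vector $Z'\in O$ with
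$$E|Z-Z'|^2\le-2\log P(Z\in O)\le\gamma M/4.$$
Let $\theta$ be the first point of a fixed countable dense subset of $S_K$ with $|\theta-\tau(Z')|^2<\gamma M/4$. Then $E|\theta-\xi|^2\le\gamma M$, so Lemma 2.1 applies.

Put $e(x,\theta)=E_{f_\theta}|\hat f_K(x)-f_\theta(x)|$. Since $\theta\in S_K$, some $x\in G$ has $Ee(x,\theta)\le C\varepsilon$. Fix this $x$. In particular $Kf_0(x)<\infty$. As $q_x(x)=0$ and $|Kf_\theta(x)-f_\theta(x)|\le e(x,\theta)$, we have
$$\int K(x,y)q_x(y)\,dy=E\big[\omega_x\{Kf_\theta(x)-f_\theta(x)\}\big]\le C\varepsilon w^{-\beta}.$$
Since $K\ge0$, (2.2) now yields
$$\int K(x,y)f_0(y)\min\Big(1,\frac{|y-x|^2}{w^2}\Big)dy\le C_1\varepsilon w^{-\beta}.\tag{2.6}$$

Thus the kernel is narrow, and we show that its random error is then too large. Fix a value of $\theta$ with $e(x,\theta)\le C\varepsilon$, and write $f=f_\theta$ and $\mu=Kf(x)$. Define $h>0$ by
$$h^2=(16C_1/c_0)\,\varepsilon w^{2-\beta}.$$
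By (2.4), $\varepsilon\le c_1w^\beta$. So for small $c_1$ we have $h\le w$ and $c_0/4\le\mu\le C$. Let $W$ be the ball of radius $h$ about $x$. By (2.6), the complement of $W$ contributes at most $c_0/8$ to $\mu$. Hence
$$\int_WK(x,y)f(y)\,dy\ge c_0/8,\qquad \int_Wf\le Ch^d.$$

Let $Y_i=K(x,X_i)$, and let $\nu$ be the number of observations in $W$. Given $X_1\in W$, the variable $\nu-1$ is binomial with mean at most $Cnh^d$ and is independent of $X_1$. The inequalities of Cauchy–Schwarz and Jensen give, with $0/0=0$,
$$E\Big(\sum_iY_i^2\Big)^{1/2}\ge E\sum_i\frac{Y_i1_W(X_i)}{\sqrt\nu}\ge cn(1+nh^d)^{-1/2}.$$
The Marcinkiewicz–Zygmund inequality states that $E|\sum(Y_i-\mu)|\ge cE\{\sum(Y_i-\mu)^2\}^{1/2}$. Therefore
$$2e(x,\theta)\ge E|\hat f_K(x)-\mu|\ge c(1+nh^d)^{-1/2}-Cn^{-1/2}.$$
If $M_0\ge c_1^{-2}$, then $n^{-1/2}\le\varepsilon$ by (2.4). Using $\rho_n(M)^{(d+4)/4}=n^{-1}w^{d(\beta-2)/2}$, we obtain
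$$1\le C\varepsilon^2(1+nh^d)\le C\big(c_1^2+c_1^{(d+4)/2}\big).$$
The last constant does not depend on $c_1$ and is not changed by enlarging $M_0$. This is a contradiction for small $c_1$. ∎

We now fix $c_1$ and $M_0$. The next step, which follows Devroye [3], is the only one that uses the bound $\Lambda$.

**LEMMA 2.3.** *There is $c_2\in(0,1]$ such that, for $M_0\le M\le c_2m_n^*$ and $\theta\in\Theta\setminus S_K$,*
$$P_{f_\theta}\{\|\hat f_K-f_\theta\|_Q\le\varepsilon/2\}\le e^{-M}.$$

PROOF. The mean of $\|\hat f_K-f_\theta\|_Q$ exceeds $\varepsilon$, and changing one observation changes this norm by at most $2\Lambda/n$. By the bounded differences inequality the probability is at most $\exp\{-n\varepsilon^2/(8\Lambda^2)\}$. By (2.4) this is at most $e^{-M}$ when $c_2$ is small. ∎

## 3. Lower bounds for tuned kernels

The following theorem allows two kinds of tuning at once. First, $m$ real characteristics of the true density are revealed exactly, and the list of kernels may depend on them in any way. Then the best kernel in the list is chosen for the sample at hand.

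**THEOREM 3.1.** *There are $c,c_3>0$ with the following property. Let $m$ be an integer with $1\le m\le c_3m_n^*$, and let $\vartheta:\mathcal F\to R^m$ be continuous. For each $t\in R^m$ let $\mathcal L_t$ be a nonempty list of at most $e^m$ kernels. Then some $f\in\mathcal F$ satisfies*
$$P_f\Big\{\min_{K\in\mathcal L_{\vartheta(f)}}\|\hat f_K-f\|_Q^2\ge c\rho_n(m)\Big\}\ge1-e^{-m}.\tag{3.1}$$

PROOF. Take $f_0=\phi$ and the smallest $M=2^{kd}$ such that
$$M>\max(M_0,16m/\gamma).\tag{3.2}$$
Then $M\le Cm$, so $\rho_n(M)\ge c\rho_n(m)$. Also $M\le c_2m_n^*$ if $c_3$ is small.

We use Gromov's Gaussian waist theorem ([5]; see also Klartag [10]). It states that if $Z$ is standard normal in $R^N$, $N\ge m$, and $\Phi:R^N\to R^m$ is continuous, then some $t\in R^m$ satisfies
$$P\{\operatorname{dist}(Z,\Phi^{-1}(t))\le b\}\ge P\{\chi^2_m\le b^2\}\qquad\text{for all }b>0.$$
Apply this to $\Phi(z)=\vartheta(f_{\tau(z)})$, and put $V=\tau(\Phi^{-1}(t))$. By Markov's inequality for $\chi_m^2$,
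$$P\{\operatorname{dist}(\xi,V)^2\le4m\}\ge3/4.$$
Now $4m<\gamma M/4$. If the sets $S_K$, $K\in\mathcal L_t$, covered $V$, then Proposition 2.2 would give $3/4\le e^{m-\gamma M/8}\le e^{-m}$, which is false. So some $\theta\in V$ lies in none of them.

Take $f=f_\theta$, for which $\vartheta(f)=t$. By Lemma 2.3, the probability that some $K\in\mathcal L_t$ has $\|\hat f_K-f\|_Q\le\varepsilon/2$ is at most $e^{m-M}\le e^{-m}$. ∎

The density in Theorem 3.1 may depend on $n$. For lists fixed in advance, the same order occurs at a typical fixed density for all large $n$.

**THEOREM 3.2.** *Suppose that $\beta$ is not an integer. There is a probability measure $\Pi$ on $\mathcal F$ with the following property. Let $\mathcal L_n$ be lists of at most $e^{m(n)}$ kernels, where $2\log n\le m(n)\le c_3m_n^*$ for large $n$. Then for $\Pi$-almost every $f$,*
$$\liminf_{n\to\infty}\frac{\min_{K\in\mathcal L_n}\|\hat f_K-f\|_Q^2}{\rho_n(m(n))}\ge c,\qquad a.s.$$

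PROOF. Let $\Pi$ be the law of $f=\phi+\sum_{k\ge1}u^{(k)}$. Here $u^{(k)}$ is (2.1) at scale $2^{-k}$, with truncated normal coefficients $\xi^{(k)}$ that are independent for different $k$.

For given $n$, choose $M=2^{kd}$ by (3.2) with $m=m(n)$. Condition on $f_0=f-u^{(k)}$, which belongs to $\mathcal F$ and is independent of $\xi^{(k)}$. By Proposition 2.2, $\xi^{(k)}$ lies in some $S_K$, $K\in\mathcal L_n$, with probability at most $e^{-m(n)}$. Together with Lemma 2.3 this shows that, under the joint law of $f$ and the sample,
$$P\Big\{\min_{K\in\mathcal L_n}\|\hat f_K-f\|_Q\le\varepsilon/2\Big\}\le2e^{-m(n)}\le2n^{-2}.$$
The Borel–Cantelli lemma and Fubini's theorem give the assertion. ∎

## 4. Shrinking and displacing the data

We now apply (1.1) to displaced data. That is, we use the kernels
$$K(x,y)=\phi_h(x-T(y)/s),\qquad s=(1-h^2)^{-1/2}.\tag{4.1}$$
The estimate is a density, namely an equally weighted mixture of $n$ normal densities. The shrink parameter removes the bias at $\phi$, and $T$ will remove most of it at a given $f_0$. Put
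$$\|u\|_*=\sum_{|\alpha|\le2}\|(1+|x|)\partial^\alpha u\|_2.$$

**PROPOSITION 4.1.** *There is $h_0\in(0,1/2]$ such that, for every $f_0\in\mathcal F$ and $0<h\le h_0$, there is a diffeomorphism $T$ with $\sup_y|T(y)-y|\le Ch^2$ for which (4.1) satisfies*
$$E_f\|\hat f_K-f\|_2^2\le C\Big(h^{2\beta}+h^4\|f-f_0\|_*^2+\frac1{nh^d}\Big)\qquad(f\in\mathcal F).\tag{4.2}$$

PROOF. The integrated variance is at most $\|\phi_h\|_2^2/n$, so only the bias needs attention.

Let $U_tr(x)=\int r(e^{-t}x+\sqrt{1-e^{-2t}}\,z)\phi(z)\,dz$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal A=\Delta-x\cdot\nabla$. Put $t_0=\log s\le h^2$ and $U=U_{t_0}$, and let $Su(x)=\int\phi_h(x-y/s)u(y)\,dy$. Since $\phi_h(x-y/s)\phi(y)$ is symmetric in $x$ and $y$, we have $S(\phi r)=\phi Ur$.

The operator $S$ is a dilation followed by a convolution, so its norm on $L^2$ is at most $s^{d/2}$. In the same way, $\|\phi U_tr\|_2\le C\|\phi r\|_2$ for $t\le t_0$. We also use the identities
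$$\partial^\alpha U_t=e^{-|\alpha|t}U_t\partial^\alpha,\qquad U-I=\int_0^{t_0}U_t\mathcal A\,dt=\int_0^{t_0}\mathcal AU_t\,dt,\qquad \phi\mathcal Ar=\operatorname{div}(\phi\nabla r).\tag{4.3}$$

First we invert $U$ approximately at $f_0/\phi$. Let $\zeta$ be smooth with $0\le\zeta\le1$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
$$r=1+\zeta(hx)(f_0/\phi-1).$$
Then $r\ge1/L$, $\|r\|_{(\beta)}\le C$ and $\|\mathcal Ar\|_\infty\le C/h$. The normal tail gives $\|\phi r-f_0\|_*\le Ch^\beta$. Fix an integer $J>\beta/2$ and define
$$r_1=\sum_{j=0}^{J-2}(I-U)^jr,\qquad \tilde r=r+(I-U)r_1.$$
Then $U\tilde r=r-(I-U)^Jr$. We claim that
$$\|\phi(I-U)^Jr\|_2\le Ch^\beta.\tag{4.4}$$
Let $r_h$ be the convolution of $r$, at scale $h$, with a smooth compactly supported function of integral one whose moments of orders $1,\dots,\ell$ vanish. Then $\|r-r_h\|_\infty\le Ch^\beta$, and the derivatives of $r_h$ of order at most $2J$ are bounded by $Ch^{\beta-2J}$. Since $\mathcal A^J$ has order $2J$ and polynomial coefficients, (4.3) gives
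$$\|\phi(I-U)^Jr_h\|_2\le Ch^{2J}\|\phi\mathcal A^Jr_h\|_2\le Ch^\beta.$$
The contribution of $r-r_h$ is also at most $Ch^\beta$. This proves (4.4).

Next we transport $\phi r$ to $\phi\tilde r$. By (4.3), $r_1$ and $\tilde r$ have bounded derivatives up to order two, and $\|\tilde r-r\|_\infty\le C\|(I-U)r\|_\infty\le Ch$. Moreover
$$\phi(\tilde r-r)=-\operatorname{div}(\phi v),\qquad v=\int_0^{t_0}\nabla U_tr_1\,dt.$$
For small $h_0$, the functions $r^\lambda=r+\lambda(\tilde r-r)$, $0\le\lambda\le1$, are at least $1/(2L)$. So the vector fields $v_\lambda=v/r^\lambda$ and their first derivatives are bounded by $Ch^2$. They satisfy
$$\partial_\lambda(\phi r^\lambda)+\operatorname{div}(\phi r^\lambda v_\lambda)=0.$$
Let $T_\lambda$ be their flow, and put $T=T_1$ and $T_\#u=(u\circ T^{-1})\det D(T^{-1})$. Liouville's formula gives $T_\#(\phi r)=\phi\tilde r$.

Both $T_\lambda(y)-y$ and $DT_\lambda-I$ are bounded by $Ch^2$. Together with $u\circ T-u=\int_0^1(v_\lambda\cdot\nabla u)\circ T_\lambda\,d\lambda$, this gives
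$$\|T_\#u-u\|_2\le Ch^2(\|u\|_2+\|\nabla u\|_2).\tag{4.5}$$

Finally, let $u=f-\phi r$. Since $Kf=ST_\#f$,
$$Kf-f=-\phi(I-U)^Jr+S(T_\#u-u)+(Su-u).$$
The first two terms are bounded by (4.4) and (4.5). For the third, (4.3) and $\phi\mathcal A(u/\phi)=\Delta u+\operatorname{div}(xu)$ give $\|Su-u\|_2\le Ch^2\|u\|_*$. As $\|u\|_*\le\|f-f_0\|_*+Ch^\beta$, we obtain (4.2). ∎

It remains to describe $f_0$ economically.

**LEMMA 4.2.** *There is a constant $C$ such that the following hold for every integer $m\ge1$, with $\delta=Cm^{-(\beta-2)/d}$.*

(i) *Some subset $\mathcal N_m\subset\mathcal F$ with at most $e^m$ elements is a $\delta$-net of $\mathcal F$ for $\|\cdot\|_*$.*

(ii) *There is a continuous $\vartheta:\mathcal F\to R^m$ such that $\vartheta(f)=\vartheta(f_0)$ implies $\|f-f_0\|_*\le\delta$.*

PROOF. For $j\in Z^d$ put $w_j=C_2m^{-1/d}(1+|j|)^2$. Because of the factor $\phi$, it is enough to determine $r=f/\phi$ and its derivatives up to order two within $Cw_j^{\beta-2}$ on each cube $j+Q$. Nothing has to be recorded when $w_j>1$.

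Let $w_j\le1$. These derivatives lie in a Hölder ball of order $\beta-2$. By Kolmogorov and Tikhomirov [11], such a ball on a unit cube has uniform $\eta$-entropy at most $C\eta^{-d/(\beta-2)}$ for $\eta\le1$. So $\exp(Cw_j^{-d})$ classes suffice on $j+Q$. For (i), take one member of each nonempty class of the common refinement over $j$.

For (ii), record the derivatives of $r$ up to order $\ell$ on a grid in $j+Q$ of mesh at most $w_j$. These are at most $Cw_j^{-d}$ numbers, and Taylor's formula gives the required accuracy. They are continuous on $\mathcal F$ by the Arzelà–Ascoli theorem.

In both cases $C\sum_jw_j^{-d}\le m$ if $C_2$ is large. ∎

**THEOREM 4.3.** *Let $m$ be an integer with $1\le m\le m_n^*$.*

(i) *There is a list $\mathcal L$ of at most $e^m$ kernels (4.1) such that $\min_{K\in\mathcal L}E_f\|\hat f_K-f\|_2^2\le C\rho_n(m)$ for all $f\in\mathcal F$.*

(ii) *There are a continuous $\vartheta:\mathcal F\to R^m$ and kernels $K_t$ of the form (4.1) such that $E_f\|\hat f_{K_{\vartheta(f)}}-f\|_2^2\le C\rho_n(m)$ for all $f\in\mathcal F$.*

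PROOF. Take
$$h=h_0\big(n^{-1}m^{2(\beta-2)/d}\big)^{1/(d+4)}.\tag{4.6}$$
Since $m\le m_n^*$, we have $h\le h_0m^{-1/d}$, and hence $h^\beta\le h^2m^{-(\beta-2)/d}$. Apply Proposition 4.1 to each $f_0\in\mathcal N_m$ for (i), and to one $f_0$ from each nonempty fibre of $\vartheta$ for (ii). Every term of (4.2) is then at most $C\rho_n(m)$. ∎

Thus each of the two kinds of tuning in Theorem 3.1 attains the order of that theorem by itself.

## 5. Exact orders for data-driven kernels

We use two standard facts; see Tsybakov [21, Chapters 1 and 2] for the methods. First, every estimator $\hat f$ based on $n$ observations satisfies
$$\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2\ge cn^{-2\beta/(2\beta+d)}=c\rho_n(m_n^*).\tag{5.1}$$
This is Assouad's lemma for the densities $\phi+u_\theta$, with one coefficient $\pm1$ in each cell and $M$ a large multiple of $m_n^*$.

Second, let $\tilde f_n$ be the convolution estimator with window width $b=n^{-1/(2\beta+d)}$ and the smooth signed kernel used in the proof of (4.4). A derivative of order $j\le2$ of $\tilde f_n$ has pointwise bias $O(b^{\beta-j})$ and variance $O(n^{-1}b^{-d-2j})$. On $\mathcal F$ the constants in both bounds decay faster than every power of $|x|$. Hence, uniformly on $\mathcal F$,
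$$E\|\tilde f_n-f\|_2^2\le C\rho_n(m_n^*),\qquad E\|\tilde f_n-f\|_*^2\le C(m_n^*)^{-2(\beta-2)/d}.\tag{5.2}$$

**THEOREM 5.1.** *Under (A.1) and (A.2), for all integers $n,m\ge1$,*
$$c\rho_n(m)\le\inf_{\mathcal L,\hat K}\ \sup_{f\in\mathcal F}E\|\hat f_{\hat K}-f\|_2^2\le C\rho_n(m).$$
*The infimum is over all lists $\mathcal L$ of at most $e^m$ kernels and all measurable rules $\hat K=\hat K(X_1,\dots,X_n)\in\mathcal L$. The upper bound is attained with kernels (4.1).*

PROOF. If $m\le c_3m_n^*$, the lower bound follows from Theorem 3.1 with $\vartheta$ constant. Otherwise it follows from (5.1).

For the upper bound we may assume $m\le m_n^*$. Take the list of Theorem 4.3(i), and let $\hat K$ minimize $\|\hat f_K-\tilde f_n\|_2$ over it. For every $K$ in the list,
$$\|\hat f_{\hat K}-f\|_2\le\|\hat f_K-f\|_2+2\|\tilde f_n-f\|_2.$$
Now use Theorem 4.3(i) and (5.2). ∎

We turn to real parameters estimated from the sample. Fix $\kappa\ge1$, and consider families of kernels $K_t$, $t\in[0,1]^p$, such that
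$$\sup_y\int_Q|K_t(x,y)-K_{t'}(x,y)|\,dx\le n^\kappa\sum_{i=1}^p|t_i-t_i'|.\tag{5.3}$$
Some condition of this kind is needed, since one real number can otherwise encode an arbitrarily long list. The family (1.1) with $h,s\in[1/n,n]$ satisfies (5.3) for a suitable $\kappa$, after a linear change of parameters. Indeed, its derivatives in $h$ and $s$ are bounded by a power of $n$, uniformly in $x\in Q$ and $y\in R^d$.

**COROLLARY 5.2.** *Let $n\ge4$ and $p\ge1$. The infimum of $\sup_{f\in\mathcal F}E\|\hat f_{K_{\hat t}}-f\|_2^2$, over all families satisfying (5.3) and all estimates $\hat t$, has the exact order $\rho_n(p\log n)$. The constants may also depend on $\kappa$.*

PROOF. Put $m=\lceil(\kappa+3)p\log n\rceil$. If $m>c_3m_n^*$, or if $n$ is bounded, (5.1) gives the lower bound. Otherwise $p\le n$. There is a grid of at most $e^m$ points which approximates every $t$ within $n^{-\kappa-2}$ in each coordinate. Rounding $\hat t$ to this grid changes the estimate by at most $1/n$ in $\|\cdot\|_Q$. Since $\rho_n(m)^{1/2}\ge n^{-1/2}$, Theorem 3.1 gives the lower bound.

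For the upper bound, put $k=\lfloor n/2\rfloor$ and $m=\lfloor p\log(k+1)\rfloor\asymp p\log n$. Place the kernels of Theorem 5.1 at the $(k+1)^p$ points of $\{0,1/k,\dots,1\}^p$, with repetitions if necessary, and interpolate multilinearly. Each $K_t(\cdot,y)$ is a density, and (5.3) holds because $2k\le n$. ∎

Finally, one may allow any number of parameters but estimate them from a separate sample.

**THEOREM 5.3.** *Let $Y$ be an independent pilot sample of size $N$ from $f$, where $1\le N\le n$. Allow any kernel $K_Y$ such that $K_Y(x,y)$ is jointly Borel in $(Y,x,y)$. Then the infimum of $\sup_{f\in\mathcal F}E\|\hat f_{K_Y}-f\|_2^2$ has the exact order $\rho_n(m_N^*)$.*

PROOF. For the upper bound, put $m=\lfloor m_N^*\rfloor$. Let $f_0$ be the member of $\mathcal N_m$ nearest in $\|\cdot\|_*$ to the estimate $\tilde f_N$ computed from $Y$. By (5.2), $E\|f-f_0\|_*^2\le Cm^{-2(\beta-2)/d}$. Apply Proposition 4.1 conditionally on $Y$, with $h$ given by (4.6).

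For the lower bound, take the smallest $M\ge C_3m_N^*$, where $C_3\ge M_0$ is a large constant. If $M>m_n^*$, use (5.1) with $2n$ observations. Otherwise let $f=\phi+u_\xi$, and consider the event $\mathcal E=\{\xi\in S_{K_Y}\}$.

Let $P$ be the joint law of $(\xi,Y)$. Let $P'$ be their law when $Y$ is instead drawn from $\phi$, independently of $\xi$. Proposition 2.2 gives $P'(\mathcal E)\le e^{-\gamma M/8}$. The relative entropy satisfies
$$D(P\|P')\le N\sup_\theta\int\frac{u_\theta^2}{\phi}\le CNw^{2\beta}=CM\Big(\frac{m_N^*}{M}\Big)^{(2\beta+d)/d}.$$
Fano's inequality, in the form $P(\mathcal E)\log\{1/P'(\mathcal E)\}\le D(P\|P')+\log2$, shows that $P(\mathcal E)\le1/2$ when $C_3$ is large. Outside $\mathcal E$, the *MISE* given $(\xi,Y)$ exceeds $\varepsilon^2$. So the average risk is at least $\varepsilon^2/2\ge c\rho_n(m_N^*)$. ∎

The lower bounds of this section hold also for every class containing $\mathcal F$. The upper bounds use (A.1) with $\beta$ and $L$ known, and we do not claim them for densities with zeros.
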